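# A randomized approximation scheme for scheduling under reversible and non-reversible energy sources with bounded marginal costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Preemptive tasks with time windows, arbitrary durations and arbitrary power demands are to be scheduled so as to minimize the cost of supplying their load. The supply is any explicitly given finite-state system whose period costs are $\Lambda$-Lipschitz in the load. These costs may vary with time and need not be convex, concave or monotone. For every fixed $\epsilon>0$ we give a randomized algorithm, polynomial in the input size and in the number $T$ of periods, whose cost exceeds the optimum by at most $\epsilon\Lambda V$, where $V$ is the total energy demand. This is a polynomial-time approximation scheme whenever each unit of energy costs at least a fixed fraction of $\Lambda$. The result extends to a fixed number of storage devices with Lipschitz losses and with capacities polynomially bounded relative to $V$. Its main ingredient is an aggregation theorem. Any $n$ tasks can be replaced by groups of identical tasks, with only $O_\epsilon(\log(2nT))$ groups available in each period, so that the set of feasible load profiles moves by at most $\epsilon V$ in the $\ell_1$ norm. When the groups are copies of original tasks, the logarithmic dependence on $T$ is necessary.

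**Keywords:** energy-aware scheduling, non-convex costs, energy storage, approximation schemes, sparsification

**Mathematics Subject Classification (2020):** 90B35, 68W25, 68W20

## 1 Introduction

The cost of running a set of tasks depends on how their demands add up in each period, and the dependence is rarely linear. A block tariff penalizes high loads and favors spreading the tasks. A generator with a fixed running cost favors grouping them. When both are available, the cheapest way to serve a load is neither convex nor concave. If a battery is added, the cost is no longer even a sum of functions of the individual loads.

Ngueveu, Artigues and Lopez [16] studied this situation for preemptive tasks with time windows and non-reversible sources. Their aim was to handle general efficiency functions within a prescribed tolerance. They showed that several sources can be merged into one, proved NP-hardness and developed a branch-and-price method. They left reversible sources open, observing that their theorems and their extended formulation do not carry over.

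This paper shows that any fixed tolerance can be met in polynomial time when marginal costs are bounded, whatever the shape of the cost functions.

First, we prove that the tasks can be aggregated too. Up to a small fraction of the total energy, every instance has the same load profiles as one with logarithmically many task types per period. The construction does not look at the sources. Second, we derive a randomized additive approximation scheme for finite-state supply systems with Lipschitz costs. It is multiplicative when the largest marginal cost is within a constant factor of the smallest unit cost. Third, we extend the scheme to a fixed number of reversible sources of polynomially bounded relative capacity, with non-linear Lipschitz losses. All time windows, capacities and charging limits are respected exactly.

Section 2 reviews earlier work and outlines the method. Section 3 states the problems, the results and their limits. The aggregation theorem is proved in Section 4 and aggregated instances are solved in Section 5. Section 6 assembles the approximation schemes.

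## 2 Literature review and presentation of the sampling framework

For a cost that is linear apart from a fixed charge, the problem is polynomial [16] by the greedy algorithm of Chang *et al.* [9]. Burcea *et al.* [8] solve the case of unit demands, unit durations and convex cost exactly. With unit durations and a common window, periods play the role of identical machines, and Alon *et al.* [1] give approximation schemes for convex costs under a continuity condition. Time windows correspond to interval restrictions on the machines. For these, Maack and Jansen [15] proved that minimizing the peak load has no approximation scheme unless P = NP.

A storage device and time-dependent piecewise-linear costs were added to the model in [17], which computes lower and upper bounds by mathematical programming. Two recent papers treat *non-preemptive* tasks with a battery. Bredereck *et al.* [7] study the complexity of avoiding external energy altogether. Fagnon *et al.* [11] minimize the number of day/night phases for tasks without windows, and measure their ratios against the optimum without a battery. We know of no earlier approximation scheme for the tasks of [16] that allows costs of arbitrary shape, or storage.

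Aggregation of flexible loads has been studied in power systems for continuously adjustable loads, where one approximates a Minkowski sum of polytopes from outside or inside [3, 20]. Our tasks are either off or running at full demand. Their load profiles form a non-convex set, and a non-convex cost distinguishes this set from its convex hull.

Our construction uses importance sampling, as in the cut sparsification of Benczúr and Karger [4]. A task is kept with some probability $1/\nu$ and is then replicated $\nu$ times. The probabilities come from a convex program of Eisenberg–Gale type [10]. The difficulty is to preserve all load profiles at once with only logarithmically many groups per period, although demands, durations and window lengths may each range over many scales.

We express the reproduction of a profile as a flow problem and write the sampling error of each cut as a sum of local errors over time. Bishop's upcrossing inequality [5] shows that at most points in time the cut has a short description. A planar argument shows that such descriptions have small VC-dimension. The flow is then rounded in the manner of Shmoys and Tardos [18].

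The aggregated problem is a shortest path problem with logarithmically many budgets active at a time. See [12] for a constant number of budgets, and [2] and the work discussed there for dynamic programs with more side constraints. The version needed here is proved directly, with a potential argument in the spirit of Blackwell [6].

## 3 Problem statement and complexity analysis

The horizon is $\{1,\dots,T\}$. Task $i\in\{1,\dots,n\}$ has a window $W_i$, which is an interval of periods, an integer duration $1\le p_i\le |W_i|$ and a rational demand $b_i>0$. Its energy is $v_i=p_ib_i$, and $V=\sum_i v_i$. A *schedule* runs each task $i$ in exactly $p_i$ distinct periods of $W_i$. Its *load* $L_t$ is the total demand of the tasks running in period $t$.

A *supply system* is an explicitly given layered directed graph. Its vertices are states, and an arc of layer $t$ is a way of operating the sources in period $t$. Each arc $e$ has a cost function $c_e$ that can be evaluated in polynomial time at rational points and satisfies $|c_e(x)-c_e(x')|\le\Lambda|x-x'|$. For example, $c_e$ may be continuous and piecewise linear with any number of pieces. We assume that some path crosses all layers. The problem is
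$$
\text{(P)}\qquad \min_{\text{schedules}}F(L),\qquad F(L)=\min_{\text{paths }(e_1,\dots,e_T)}\ \sum_{t=1}^T c_{e_t}(L_t).
$$
Clearly
$$
|F(L)-F(L')|\le\Lambda\|L-L'\|_1. \tag{1}
$$

With one state per layer and a common cost function, this is the model of [16] with a Lipschitz cost. Start-up costs and minimum running times can be recorded in the states. The Lipschitz condition holds as soon as any shortfall or surplus can be settled with a grid at a $\Lambda$-Lipschitz tariff. Indeed, a finite-valued infimum of $\Lambda$-Lipschitz functions is $\Lambda$-Lipschitz, so the other sources may have fixed charges and restricted power ranges.

Throughout, $0<\epsilon\le1/2$ and OPT is the optimal value of the problem considered.

**Theorem 3.1** *There is a randomized algorithm for (P) whose running time is $(nT/\epsilon)^{O(\epsilon^{-24})}$ times a polynomial in the input size. It always returns a feasible solution, and with probability at least $1/2$ its cost is at most $\mathrm{OPT}+\epsilon\Lambda V$. In particular, it gives a randomized polynomial-time approximation scheme on instances with $\mathrm{OPT}\ge\lambda V$, where $\lambda>0$ and $\Lambda/\lambda$ is bounded by a constant.*

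Repeating the algorithm and keeping the best solution makes the failure probability exponentially small.

Now let $\mathcal S$ be a set of reversible sources. Source $s$ has a capacity $C_s$, an initial level $q_{s0}\in[0,C_s]$ and rate limits $R_s^-,R_s^+\ge0$. Changing its level by $x$ draws energy $\phi_s(x)$, where $\phi_s$ is $K$-Lipschitz with $K\ge1$ and models the losses. A net demand $x$ in period $t$ costs $f_t(x)$, where $f_t:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz. A negative $x$ is a surplus, which is sold or discarded. All these functions can be evaluated in polynomial time. The problem is to choose a schedule and real levels $q_{st}$ solving
$$
\text{(R)}\qquad\min\ \sum_{t=1}^T f_t\Big(L_t+\sum_{s\in\mathcal S}\phi_s(q_{st}-q_{s,t-1})\Big)
$$
subject to
$$
0\le q_{st}\le C_s,\qquad -R_s^-\le q_{st}-q_{s,t-1}\le R_s^+,\qquad q_{sT}\ge q_{s0},\qquad\forall s,t. \tag{2}
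$$

**Theorem 3.2** *For fixed $\epsilon$ and $|\mathcal S|$, a feasible solution of (R) of cost at most $\mathrm{OPT}+\epsilon\Lambda V$ can be found with probability at least $1/2$, in time polynomial in the input size, $T$ and $K\max_sC_s/V$. If moreover $\phi_s(x)\ge x$ and $f_t(x)\ge\lambda x$ for all $s,t,x$, with $\lambda>0$ and $\Lambda/\lambda$ bounded by a constant, the bound can be replaced by $(1+\epsilon)\mathrm{OPT}$.*

Both results rest on a statement about tasks alone. For $\xi\in\mathbb Z_{\ge0}^n$, the *instance $\xi$* consists of $\xi_i$ copies of each task $i$. The original instance is $\mathbf 1$. The *overlap* of $\xi$ is $\max_t|\{i:\xi_i>0,\ t\in W_i\}|$.

**Theorem 3.3** *In time polynomial in the input size, $T$ and $1/\epsilon$, one can draw a vector $\xi$ that has the following properties with probability at least $1/2$. Its overlap is $O(\epsilon^{-24}\log(2nT))$. Every schedule of either instance, $\mathbf 1$ or $\xi$, can be converted in polynomial time into a schedule of the other, so that the two loads satisfy $\|L-L'\|_1\le\epsilon V$.*

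The next proposition shows the limits of these statements. Part (a) is a variant of the bin-packing reduction in [16].

**Proposition 3.4**

*(a) Unless P = NP, problem (P) has no fully polynomial approximation scheme even for $\Lambda/\lambda=2$, and no polynomial constant-factor approximation when $\Lambda/\lambda$ is unrestricted. The same holds for randomized algorithms unless NP $\subseteq$ BPP.*

*(b) For arbitrarily large $T$, there are instances for which every $\xi$ with the conversion property of Theorem 3.3 has overlap at least $(1-5\epsilon)\log_7T$.*

**Proof** (a) Take a 3-Partition instance with $3T$ integers of sum $TC$. Make them the demands of unit-duration tasks with full windows, and use the cost $x+(\Lambda-1)\max(x-C,0)$. The optimum is $V$ for a yes-instance and at least $V+\Lambda-1$ otherwise. Since 3-Partition is strongly NP-hard, both claims follow.

(b) Let $T=7^n$, $b_j=7^j$ and $p_j=7^{n-j}$, with full windows. Every task has energy $v=7^n$. In instance $\xi$, run all copies of task $j$ together on a set $P_j$ of $p_j$ periods, these sets being disjoint. For any load $L$ of the original instance,
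$$
\sum_{t\in P_j}\min(L_t,\xi_jb_j)\le\sum_i\min(p_i,p_j)\min(b_i,\xi_jb_j)\le \frac v6+v+\frac{\xi_jv}{6}.
$$
If $\xi_j\ge2$, the shortfall on $P_j$ is thus at least $\xi_jv/4$. Hence $\sum_{j:\xi_j\ge2}\xi_j\le4\epsilon n$. Comparing total energies gives $\sum_j\xi_j\ge(1-\epsilon)n$. So at least $(1-5\epsilon)n$ tasks have $\xi_j=1$. ■

## 4 Aggregation of the tasks

In this section all constants hidden in $O(\cdot)$ are absolute.

### 4.1 Rounding and sampling

Fix an integer $Q\ge3$ and choose the unit of energy so that $V=Q^2nT$. Set aside the tasks with $b_i<Q$, giving them $\xi_i=0$. Their total energy is at most $V/Q$. Round every other demand down to the form $mQ^j$, with integers $Q\le m<Q^2$ and $j\ge0$. The change is at most $1/Q$ times the rounded value.

From now on $b_i$ and $v_i$ denote the rounded values, so $\sum_iv_i\le V$. The tasks with a given $m$ form a *chain*. There are fewer than $Q^2$ chains. Put
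$$
H=\lceil\log_Q(10V)\rceil,\qquad \gamma=Q^{-3},\qquad \delta=\gamma^3/H,\qquad J=H/\gamma^6,\qquad M=H/\gamma^8 .
$$

**Lemma 4.1** *One can compute in polynomial time positive integers $\mu_1,\dots,\mu_T$ with sum $U\le2V$ such that, writing $\mu(W)=\sum_{t\in W}\mu_t$,*
$$
\sum_{i:\,t\in W_i}\frac{v_i}{\mu(W_i)}\le1,\qquad\forall t. \tag{3}
$$

**Proof** The concave function $\sum_iv_i\ln\mu(W_i)-\sum_t\mu_t$ has a maximizer $\mu^*$ on $\mathbb R_{\ge0}^T$. The optimality conditions give (3), with equality when $\mu_t^*>0$. Multiplying by $\mu_t^*$ and summing gives $\sum_t\mu_t^*=\sum_iv_i\le V$.

The vectors $\mu\ge\mathbf 1$ satisfying (3) and $\sum_t\mu_t\le V+2T$ form a bounded convex set with polynomial separation. It contains the cube $\mu^*+[1,2]^T$, so the ellipsoid method finds one of its points [13]. Rounding up preserves (3), and $V+3T\le2V$. ■

Set $a_i=v_i/\mu(W_i)$ and $\nu_i=\lceil1/(Ma_i)\rceil\le 2V$. Independently for each task, let
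$$
\xi_i=\nu_i\ \text{ with probability }1/\nu_i,\qquad \xi_i=0\ \text{ otherwise}.
$$
Call $i$ *light* if $\nu_i\ge2$. A light task has $a_i<1/M$ and $a_i\nu_i\le2/M$. Every other task has $\xi_i=1$.

By (3), the expected number of retained tasks whose window contains a given period is at most $M$. Since $M\ge3\ln(4T)$, Chernoff's bound shows that the overlap exceeds $2M$ with probability at most $Te^{-M/3}\le1/4$. When the overlap is at most $2M$, both $\omega=\mathbf 1$ and $\omega=\xi$ satisfy
$$
\sum_{i:\,t\in W_i}a_i\omega_i\le5\quad\forall t,\qquad\qquad \sum_i\omega_iv_i\le5U\le10V. \tag{4}
$$
The second inequality follows from the first on multiplying by $\mu_t$ and summing.

### 4.2 A local bound on the sampling error

Subdivide period $t$ into $\mu_t$ consecutive *cells*. There are $U$ cells in all. Fix a chain and a cell $x$. If $x$ lies in the window of task $i$, let $y_i^-$ be the number of cells of the window before $x$, and $y_i^+$ the number from $x$ onwards. Let $I(x)$ be the set of light tasks of the chain whose window contains $x$ and for which $\min(y_i^-,y_i^+)\ge\gamma\mu(W_i)$. For $i\in I(x)$,
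$$
\delta y_i^\pm\ge\delta\gamma Mv_i\ge2v_i. \tag{5}
$$

For each sign $\pm$ and each $\tau\in\{0,\gamma,2\gamma,\dots,1\}$, define a *drawing* $(\tau,\pm)$ of $I(x)$ in the plane. It represents task $i$ by
$$
\text{the point }(b_i,y_i^\pm)\ \text{ if }\tau=0,\qquad\text{the segment }\Big[b_i,\frac{\delta y_i^\pm}{\tau p_i}\Big]\times\{y_i^\pm\}\ \text{ if }\tau>0.
$$
By (5), the right end of this segment is at least $2b_i$. A *pattern* of a drawing is the set of tasks met by a union of at most $J$ vertical segments with integer end heights. A *test vector* is a vector
$$
g_i=\min\Big\{1,\ \sum_\pm\Big([i\in A_0^\pm]+\gamma\sum_{\tau>0}[i\in A_\tau^\pm]\Big)\Big\},\qquad i\in I(x), \tag{6}
$$
where each $A_\tau^\pm$ is a pattern of the drawing $(\tau,\pm)$ and $[\cdot]$ is the indicator. The set of test vectors does not depend on $\xi$. Define
$$
Z_x=\max_g\Big|\sum_{i\in I(x)}a_i(\xi_i-1)g_i\Big|.
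$$

**Lemma 4.2** $\mathbb E Z_x=O(\gamma)$.

**Proof** We first show that the patterns of a drawing have VC-dimension at most $7J$. Perturb the heights of the tasks by less than $1/2$ to make them distinct, and extend vertical segments by $1/2$ at each end. This preserves every pattern.

Suppose that $N$ tasks are shattered, and ignore the others. Join two of them if they are consecutive along some vertical line. When a vertical line sweeps from left to right, inserting a task creates at most two consecutive pairs and deleting one creates at most one. The graph therefore has at most $3N$ edges, and by Turán's theorem it has an independent set $A$ with $|A|\ge N/7$. Consider a pattern whose trace is $A$. Each of its vertical segments meets at most one of the $N$ tasks, since otherwise it would meet two adjacent members of $A$. Hence $J\ge N/7$.

We use three standard facts about independent uniform signs $\sigma_i$.

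- If a set family has VC-dimension at most $d\ge1$, then $\mathbb E\max_A|\sum_{i\in A}\sigma_ic_i|=O(\sqrt d\,\|c\|_2)$ for every real vector $c$. This is Dudley's entropy bound for VC classes, applied to the measure proportional to $c_i^2$ [19, Sections 8.1 and 8.3].
- For independent integrable $X_i$, we have $\mathbb E\max_g|\sum_i(X_i-\mathbb EX_i)g_i|\le2\,\mathbb E\max_g|\sum_i\sigma_iX_ig_i|$ (symmetrization [14, Section 6.1]).
- If the maps $\chi_i$ are 1-Lipschitz and vanish at 0, then $\mathbb E\max_u|\sum_i\sigma_i\chi_i(u_i)|\le2\,\mathbb E\max_u|\sum_i\sigma_iu_i|$ over any finite set of vectors $u$ (contraction [14, Theorem 4.12]).

Symmetrize with $X_i=a_i\xi_i$, condition on $\xi$, and remove the minimum in (6) by contraction. The coefficients of the indicators in (6) add up to 4. Since $\mathbb E\sum_{i\in I(x)}a_i^2\xi_i^2=\sum_{i\in I(x)}a_i^2\nu_i\le2/M$, we obtain $\mathbb EZ_x=O(\sqrt{J/M})=O(\gamma)$. ■

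### 4.3 Counting upcrossings

Let $0<\alpha<\beta$. An *$(\alpha,\beta)$-switch* reads a sequence of numbers. It is initially off, turns on when it reads a number above $\beta$, and turns off when it reads a number below $\alpha$. The next lemma is a finite form of Bishop's inequality [5]. We recall his argument for completeness.

**Lemma 4.3** *Let $f\ge0$ be a function on $\{1,\dots,U\}$. Let $N_x$ be the number of times an $(\alpha,\beta)$-switch turns on while reading the averages of $f$ over $\{x,\dots,x+y-1\}$, for $y=1,\dots,U-x+1$. Then $\sum_xN_x\le\|f\|_1/(\beta-\alpha)$.*

**Proof** Give an integer sequence $x\le w_1\le\dots\le w_{2N}\le U+1$, possibly empty, the score
$$
\sum_{k\text{ even}}\ \sum_{x\le z<w_k}(f(z)-\beta)\ -\ \sum_{k\text{ odd}}\ \sum_{x\le z<w_k}(f(z)-\alpha).
$$
Deleting two equal consecutive terms does not lower the score. So the maximum score $\Gamma(x)\ge0$ is attained by a strictly increasing sequence $w$.

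We claim that $N\ge N_x$ for this sequence. Let $w_1'=x$, and let $w_2'-x,\dots,w'_{2N_x}-x$ be the successive values of $y$ at which the switch changes position. The odd terms of $w'$ make non-negative contributions to the score, and the even terms positive ones. Suppose $N_x>N$, and put $w_0=x$ and $w_{2N+1}=\infty$. Take the least $k\ge0$ with $w'_{k+2}\le w_{k+1}$. Then $w_k\le w'_{k+1}$. Inserting $w'_{k+1},w'_{k+2}$ after $w_k$ preserves all parities and raises the score, a contradiction.

Now use $w$ at the point $x+1$, replacing $w_1$ by $x+1$ if $w_1=x$. This gives $\Gamma(x+1)\ge\Gamma(x)+N_x(\beta-\alpha)-f(x)$. Sum over $x$ and use $\Gamma(U+1)=0$. ■

### 4.4 The cut inequality

Assume that the overlap is at most $2M$. Fix a chain, with possible demands $B_j=mQ^j$ for $0\le j<H$, and consider only its tasks. Write $b_i=B_{j(i)}$. Let $(\omega,\omega')$ be either $(\mathbf 1,\xi)$ or $(\xi,\mathbf 1)$, and take any schedule of $\omega$, with load $L$.

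For each period with $L_t>0$, define $\ell_t$ by $B_{\ell_t}\le L_t<QB_{\ell_t}$. By (4), $\ell_t<H$. Give this period two *bins*. The *coarse* bin accepts the tasks of demand $B_{\ell_t}$, and the *fine* bin accepts those of smaller demand. The *capacity* of a bin is the load that the schedule puts in it.

For a set $S$ of bins, let $\operatorname{cap}(S)$ be its total capacity. Let $z_i$ be the number of bins of $S$ that lie in $W_i$ and accept $i$, and put $h_i=\min(1,z_i/p_i)$.

**Lemma 4.4** *There is a number $D=\sum_xZ_x+O(\gamma V)$, depending only on the chain and on $\xi$, such that for both choices of $(\omega,\omega')$, every schedule of $\omega$ and every set $S$ of its bins,*
$$
\operatorname{cap}(S)\le\sum_i\omega_i'v_ih_i+D .
$$

**Proof** For $0\le j<H$, let $X_j^{\rm c}$ be the set of periods with $\ell_t=j$ whose coarse bin is in $S$. Let $X_j^{\rm f}$ be the set of periods with $\ell_t>j$ whose fine bin is in $S$. The sets $X_j^{\rm f}$ decrease with $j$, and
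$$
z_i=|X^{\rm c}_{j(i)}\cap W_i|+|X^{\rm f}_{j(i)}\cap W_i|.
$$
For $X\in\{X_j^{\rm c},X_j^{\rm f}\}$, let $f_X$ be the function on cells that equals $B_j/\mu_t$ on the cells of each period $t\in X$ and 0 elsewhere. Summing over these $2H$ indexed sets,
$$
\sum_X\|f_X\|_1\le\sum_{t:\,L_t>0}\ \sum_{j\le\ell_t}B_j\le2\sum_tL_t\le20V. \tag{7}
$$

*Step 1: discarding sparse bins.* Say that $X$, of index $j$, is *dense for $i$* if $B_j|X\cap W_i|\ge(\delta/\gamma)\mu(W_i)$. Define $\bar z_i$ as the sum of two terms:

- $|X^{\rm c}_{j(i)}\cap W_i|$ if $X^{\rm c}_{j(i)}$ is dense for $i$, and 0 otherwise;
- $|X_j^{\rm f}\cap W_i|$ for the least $j\ge j(i)$ such that $X_j^{\rm f}$ is dense for $i$, and 0 if there is no such $j$.

Put $\bar h_i=\min(1,\bar z_i/p_i)\le h_i$.

Call $t\in X$ *sparse in $X$* if it lies in the window of a task for which $X$ is not dense. These windows have a subfamily with the same union that covers each period at most twice. So $B_j$ times the number of periods sparse in $X$ is at most $2\delta U/\gamma$.

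Discard the coarse bin of $t$ if $t$ is sparse in $X^{\rm c}_{\ell_t}$. Discard its fine bin if $t$ is sparse in $X^{\rm f}_{\ell_t-1}$. (A fine bin with $\ell_t=0$ is empty and can be ignored.) A bin discarded because of a set of index $j$ has capacity below $Q^2B_j$. The discarded capacity is therefore at most $2H\cdot Q^2\cdot2\delta U/\gamma\le8\gamma V$.

Every remaining bin of $S$ that lies in $W_i$ and accepts $i$ is counted in $\bar z_i$. For a coarse bin this is immediate. For a fine bin in period $t$, the set $X^{\rm f}_{\ell_t-1}$ is dense for $i$ and $\ell_t-1\ge j(i)$, so the set selected in the second term contains $t$. Each copy of $i$ thus puts at most $v_i\bar h_i$ into the remaining bins of $S$, and
$$
\operatorname{cap}(S)\le\sum_i\omega_iv_i\bar h_i+8\gamma V. \tag{8}
$$

*Step 2: most cells have few switchings.* Put $\alpha_r=\delta(1+\gamma)^r$ for integers $r\ge0$. For a cell $x$, let $\operatorname{av}_X^+(y)$ be the average of $f_X$ over the $y$ cells starting at $x$. Let $\operatorname{av}_X^-(y)$ be its average over the $y$ cells preceding $x$. The switch $(X,r,\pm)$ is the $(\alpha_r,\alpha_{r+1})$-switch reading $\operatorname{av}_X^\pm(1),\operatorname{av}_X^\pm(2),\dots$ Thus
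$$
\operatorname{av}_X^\pm(y)>\alpha_{r+1}\ \Longrightarrow\ \text{the switch is on at }y\ \Longrightarrow\ \operatorname{av}_X^\pm(y)\ge\alpha_r. \tag{9}
$$
A *run* is a maximal interval of values of $y$ on which a switch is on. Apply Lemma 4.3 in both directions of time and use (7). The total number of runs, over all cells and switches, is at most
$$
2\cdot20V\sum_{r\ge0}\frac1{\gamma\alpha_r}\le\frac{80V}{\gamma^2\delta}=80\gamma VJ.
$$
Call a cell *good* if its switches have at most $J$ runs in total. All but at most $80\gamma V$ cells are good.

*Step 3: a test vector for each good cell.* Let $x$ be good. Each run of $(X_j^{\rm c},0,\pm)$ defines a vertical segment at abscissa $B_j$, whose range of heights is the run. Let $A_0^\pm$ be the resulting pattern of the drawing $(0,\pm)$. Similarly, each run of $(X_j^{\rm f},r,\pm)$ defines a vertical segment at abscissa $\delta B_j/\alpha_r$. For $\tau>0$, let $A_\tau^\pm$ be the pattern that these segments produce in the drawing $(\tau,\pm)$. We claim that the test vector (6) satisfies
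$$
\bar h_i-6\gamma\le g_i\le h_i,\qquad\forall i\in I(x). \tag{10}
$$
Fix $i\in I(x)$ and put $n_j^\pm=y_i^\pm\operatorname{av}^\pm_{X_j^{\rm f}}(y_i^\pm)/B_j$. This is the number of periods of $X_j^{\rm f}\cap W_i$ on the given side of $x$, the period of $x$ being counted fractionally. It is non-increasing in $j$, and $n_j^-+n_j^+=|X_j^{\rm f}\cap W_i|$.

We begin with the upper bound. If $i\in A_0^\pm$, then (9) and (5) give $b_i|X^{\rm c}_{j(i)}\cap W_i|\ge\delta y_i^\pm\ge v_i$, so $h_i=1$ and we are done. Suppose that $i$ is in neither set $A_0^\pm$. If $i\in A_\tau^\pm$ with $\tau>0$, some switch $(X_j^{\rm f},r,\pm)$ is on at $y_i^\pm$ and
$$
b_i\le\frac{\delta B_j}{\alpha_r}\le\frac{\delta y_i^\pm}{\tau p_i}. \tag{11}
$$
The first inequality gives $j\ge j(i)$. The second, with (9), gives $n^\pm_{j(i)}\ge n_j^\pm\ge y_i^\pm\alpha_r/B_j\ge\tau p_i$. Each side therefore contributes at most $n^\pm_{j(i)}/p_i$ to the sum in (6), and $g_i\le h_i$.

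For the lower bound, suppose first that $X^{\rm c}_{j(i)}$ is dense for $i$. On one side of $x$ within the window, the corresponding average is at least $\delta/\gamma>\alpha_1$. Hence $i\in A_0^-\cup A_0^+$ and $g_i=1$.

Otherwise we may assume that $\bar z_i=n_j^-+n_j^+$, where $j\ge j(i)$ and $X_j^{\rm f}$ is dense for $i$. Call a side *large* if $\operatorname{av}^\pm_{X_j^{\rm f}}(y_i^\pm)>2\delta$. The sides that are not large account for at most $2\delta\mu(W_i)/B_j\le2\gamma\bar z_i$ of the sum $\bar z_i$.

Take a large side and a grid value $\tau>0$ with $(1+\gamma)^2\tau p_i<n_j^\pm$. Let $r\ge0$ be the least index satisfying the second inequality of (11).

- If $r=0$, the first inequality holds because $j\ge j(i)$. The average exceeds $2\delta>\alpha_1$.
- If $r\ge1$, minimality and (5) give $\delta B_j/\alpha_r>\delta y_i^\pm/((1+\gamma)\tau p_i)\ge b_i$. Minimality also gives $\alpha_{r+1}<(1+\gamma)^2\tau p_iB_j/y_i^\pm$, which is less than the average.

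In both cases the switch is on at $y_i^\pm$ and (11) holds, so $i\in A_\tau^\pm$. A large side thus contributes at least $\min\{1,(1+\gamma)^{-2}n_j^\pm/p_i\}-\gamma$. Adding the large sides,
$$
g_i\ge(1-2\gamma)(1+\gamma)^{-2}\bar h_i-2\gamma\ge\bar h_i-6\gamma.
$$
This proves (10).

*Step 4: summing over cells.* Tasks that are not light satisfy $\omega_iv_i\bar h_i\le\omega_i'v_ih_i$. For a light task, split $\omega_iv_i\bar h_i$ into equal terms $a_i\omega_i\bar h_i$, one for each cell of its window.

Since $\mu(W_i)>M\ge1/\gamma$, at most $3\gamma\mu(W_i)$ of these cells have $i\notin I(x)$. By (4), such terms total at most $30\gamma V$. Again by (4), the terms at cells that are not good total at most $400\gamma V$. At a good cell, (10) and (4) give
$$
\sum_{i\in I(x)}a_i\omega_i\bar h_i\le\sum_{i\in I(x)}a_i\omega_ig_i+30\gamma\le\sum_{i\in I(x)}a_i\omega_i'h_i+Z_x+30\gamma.
$$
Summing yields $\sum_i\omega_iv_i\bar h_i\le\sum_i\omega_i'v_ih_i+\sum_xZ_x+O(\gamma V)$. With (8), this proves the lemma. ■

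### 4.5 Converting schedules

**Lemma 4.5** *In the setting of Section 4.4, one can compute in polynomial time a schedule of $\omega'$ whose load satisfies $\|L'-L\|_1\le2\|L\|_1/Q+3D$.*

**Proof** Build a network with an arc of capacity $\omega_i'v_i$ from the source to each task $i$. Add an arc of capacity $\omega_i'b_i$ from $i$ to each bin in $W_i$ that accepts it. Join each bin to the sink by an arc with the capacity of that bin. A cut whose sink side contains exactly the bins $S$ has capacity at least
$$
\|L\|_1-\operatorname{cap}(S)+\sum_i\omega_i'v_ih_i\ge\|L\|_1-D.
$$
So there is a flow of value at least $\|L\|_1-D$. Share the flow of task $i$ equally among its copies and divide by $b_i$. This gives assignment variables in $[0,1]$ between copies and bins, with total at most $p_i$ for each copy.

In each bin, order the copies by non-increasing demand. Consider the polytope of variables in $[0,1]$ in which each copy has total at most $p_i$ and each prefix sum in each bin is at most the ceiling of its present value. These constraints form two laminar families, so the polytope is integral. Take a vertex that maximizes the assigned energy, which is then at least $\|L\|_1-D$.

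A coarse bin is not overloaded, because its capacity is a multiple of its only demand. By summation by parts, a fine bin is overloaded by at most its largest demand, which is at most $L_t/Q$. A task is accepted by at most one bin per period. We thus have a partial schedule, whose load is within $2\|L\|_1/Q+D$ of $L$.

Apply Lemma 4.4 with the two instances exchanged and with $S$ the set of all bins. It shows that the energy of $\omega'$ is at most $\|L\|_1+D$. Completing the partial schedule arbitrarily within the windows therefore adds at most $2D$. ■

**Proof of Theorem 3.3** By Lemma 4.2, the sum of $Z_x$ over all chains and cells has expectation $O(Q^2\gamma V)=O(V/Q)$. With probability at least $1/2$, this sum is at most four times its expectation and the overlap is at most $2M=O(Q^{24}\log(2nT))$.

On this event, apply Lemma 4.5 to each chain and superpose the schedules. By (4), the total error is $O(V/Q)$. Restoring the original demands, and adding or removing the tasks set aside, changes each load by a further $O(V/Q)$ in the $\ell_1$ norm. It remains to take $Q$ equal to a sufficiently large constant times $\lceil1/\epsilon\rceil$. ■

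## 5 Dynamic programming for aggregated instances

With overlap $k$, recording the exact progress of every group takes $(nT)^{O(k)}$ states, which is too many when $k$ is logarithmic. Rounding the progress in every period would accumulate errors. Instead, we keep two coarse counters per group and let an adversary control one of them.

**Lemma 5.1** *Let $\xi$ have overlap $k$, integer demands and total energy $V_\xi$. Let $\mathrm{OPT}_\xi$ be its optimal cost, and let $1/\theta\ge3$ be an integer. A schedule of $\xi$ with cost at most $\mathrm{OPT}_\xi+9\theta\Lambda V_\xi$ can be computed in time $\theta^{-O(k)}$ times a polynomial in $V_\xi$ and the input size.*

**Proof** Consider only groups with $\xi_i>0$, and put $w_i=\xi_iv_i$, $\eta=\theta^2$ and $\kappa=2\Lambda/\theta$. It suffices to choose, for each $t\in W_i$, the number $u_{it}\in\{0,\dots,\xi_i\}$ of running copies so that $\sum_tu_{it}=\xi_ip_i$. Dealing these units to the copies cyclically, in order of time, gives a schedule.

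*The game.* A planner and an auditor play through the periods. Each group has two counters, $d_i\in[0,1]$ and $r_i\in[0,2]$. They are multiples of $\eta$ and start at 0. In period $t$ the following moves are made for the groups with $t\in W_i$.

1. The auditor may increase the counters $r_i$. This fixes the prices $\pi_i=\min(1,r_i-d_i)$.
2. The planner chooses an arc $e$ leaving the current state, new counters $d_i'\ge d_i$, and the numbers $u_{it}$. It must ensure that $\Delta_i=u_{it}/(\xi_ip_i)-(d_i'-d_i)$ satisfies $|\Delta_i|\le\eta$, and that $d_i'=1$ in the last period of $W_i$.
3. The planner pays $c_e(\sum_ib_iu_{it})+\kappa\sum_iw_i\pi_i\Delta_i$.

The planner also chooses the initial state, and pays $+\infty$ if it has no legal move. It minimizes the total payment and the auditor maximizes it.

A position consists of the period, the state and the counters of at most $k$ groups. Once the arc and the new counters are fixed, the best numbers $u_{it}$ are found by a knapsack recursion on the integer load, which is at most $V_\xi$. Backward induction therefore computes the value $G$ and an optimal planner strategy in the stated time.

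Below, $z$ denotes the work assigned to a group so far divided by $\xi_ip_i$, and $\rho=z-d$. The increments of $\rho$ are the numbers $\Delta$.

*Upper bound on $G$.* The planner can follow an optimal solution and keep $d=\eta\lfloor z/\eta\rfloor$. These moves are legal. We have $0\le\rho<\eta$ throughout, and $\rho=0$ at both ends of the window. The decreases of the price add up to at most 1, since they are caused by increases of $d$. Summation by parts gives $\sum_t\pi\Delta\le\eta$ against any auditor. Hence
$$
G\le\mathrm{OPT}_\xi+2\theta\Lambda V_\xi. \tag{12}
$$

*Extracting a schedule.* Simulate the optimal planner against the auditor who sets $r=\min(2,\eta\lfloor z/\eta\rfloor)$ at the start of each period. The total payment is at most $G$.

Let $\psi(\rho)=\rho^2/2$ for $\rho\le1$ and $\psi(\rho)=\rho-1/2$ for $\rho\ge1$. Then $\psi'(\rho)=\min(1,\rho)$ is 1-Lipschitz, and $|\pi-\psi'(\rho)|\le\eta$ when the price is fixed. Therefore
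$$
\psi(\rho+\Delta)-\psi(\rho)\le\psi'(\rho)\Delta+\tfrac12\Delta^2\le\pi\Delta+\tfrac32\eta|\Delta|.
$$
Let $\rho_i=z_i-1$ be the final value for group $i$. We have $\sum_t|\Delta_i|\le z_i+1\le2+|\rho_i|$ and $\psi(\rho_i)\ge\theta|\rho_i|-\theta^2/2$. Summing over the window,
$$
\kappa\sum_t\pi_i\Delta_i\ge\Lambda\big(2|\rho_i|-\theta-3\theta(2+|\rho_i|)\big)\ge\Lambda(|\rho_i|-7\theta).
$$
The load $\tilde L$ of this play thus satisfies
$$
F(\tilde L)+\Lambda\sum_iw_i|\rho_i|\le G+7\theta\Lambda V_\xi .
$$
Add or remove units within the windows, keeping $0\le u_{it}\le\xi_i$, until each group has exactly $\xi_ip_i$ units. The load changes by at most $\sum_iw_i|\rho_i|$ in the $\ell_1$ norm. The result follows from (1) and (12). ■

## 6 The approximation schemes

**Proof of Theorem 3.1** Changing the unit of energy leaves $\Lambda V$ unchanged, so we may use the normalization of Section 4.1. Draw $\xi$. If its overlap exceeds $2M$, return any feasible solution. Otherwise apply Lemma 5.1 to $\xi$, with the rounded demands and $\theta=1/Q$. Convert the result into a schedule of the original instance, and find the best path for its load.

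Suppose that the event in the proof of Theorem 3.3 holds. Converting an optimal original schedule and using (1) shows that $\mathrm{OPT}_\xi\le\mathrm{OPT}+O(\Lambda V/Q)$. Lemma 5.1 loses $O(\Lambda V/Q)$ because $V_\xi\le10V$, and the final conversion loses another $O(\Lambda V/Q)$. A suitable $Q=O(1/\epsilon)$ gives the additive bound.

Since $V_\xi\le10Q^2nT$ and $Q^{O(M)}=(QnT)^{O(Q^{24})}$, the running time is as claimed. For the multiplicative bound, replace $\epsilon$ by $\epsilon\min(1,\lambda/\Lambda)$. ■

**Proof of Theorem 3.2** We may assume $\mathcal S\ne\emptyset$. Put $\zeta=\epsilon V/(2K|\mathcal S|T(T+1))$. We show that the levels can be restricted to the grids $q_{s0}+\zeta\mathbb Z$ at small cost.

Take an optimal solution and one source, and write $y_t=q_{st}-q_{s0}$ for $0\le t\le T$. Each constraint in (2) has the form $y_t-y_{t'}\le c$, with $c\ge0$ because a constant level is feasible. Represent it by an arc from $t'$ to $t$ of length $\zeta\lfloor c/\zeta\rfloor$. With shortest-path distances in this graph, define
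$$
y_t'=\min_{t'}\big(\zeta\lfloor y_{t'}/\zeta\rfloor+\operatorname{dist}(t',t)\big).
$$
These numbers are multiples of $\zeta$ and satisfy all the difference constraints. A shortest path has at most $T$ arcs, each shortened by less than $\zeta$. Hence $y_t-(T+1)\zeta\le y_t'\le y_t$.

The levels $q_{s0}+y_t'-y_0'$ therefore satisfy (2), and each increment has changed by at most $(T+1)\zeta$. Doing this for every source increases the cost by at most $\Lambda K|\mathcal S|T(T+1)\zeta=\epsilon\Lambda V/2$.

The restricted problem is an instance of (P). Its states are the vectors of grid levels, at most $\prod_s(1+C_s/\zeta)$ per layer. The first layer contains only the initial levels and the last only admissible final levels. Its arcs are the transitions allowed by (2), and each arc cost is a translate of $f_t$. Theorem 3.1 with accuracy $\epsilon/2$ gives the additive bound.

Under the additional hypotheses, every feasible solution costs at least
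$$
\lambda\Big(V+\sum_s(q_{sT}-q_{s0})\Big)\ge\lambda V.
$$
The multiplicative bound follows as before. ■

## 7 Conclusions

For preemptive tasks with time windows, neither the shape of the efficiency functions nor a fixed number of storage devices of polynomially bounded relative capacity prevents approximation to any fixed accuracy. A bounded ratio between the largest marginal cost and the smallest unit cost is sufficient, and without any bound on this ratio no constant factor can be guaranteed. The reason lies on the demand side: a sample with logarithmic overlap reproduces all load profiles at once, and can be reused when tariffs or equipment change.

The result is theoretical. The exponent of the running time is large, and no computational evaluation is claimed. The algorithm is also polynomial in the number of periods rather than in its logarithm. Open questions include derandomizing the sample and obtaining an exponent independent of $\epsilon$. It would also be useful to have a multiplicative version for costs of arbitrary shape and polynomial growth, whose slopes may span many orders of magnitude.
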